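# Guiding Vector Fields with Prescribed Physical Speed Need No Reserve in Convex Speed, Acceleration, or Higher-Order Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity-free guiding vector field (SF-GVF) of Xiao et al. makes the path error and the error in a prescribed physical speed (PPS) decay exponentially, for a robot whose velocity can be commanded without limit. However, robots have simultaneous limits on speed, acceleration, jerk, and so on, and a fast PPS may use them up completely. We extend the convergence theorem to a chain of $r$ integrators whose first $r$ derivatives are each confined to a compact convex neighborhood of the origin. For a sufficiently regular path and PPS, the only condition is the necessary one: the prescribed motion obeys the limits, possibly with equality at all times. One static feedback, the same for all paths, then respects every limit and gives exponential convergence from every state in the interior of the viability kernel. This includes rest at any position. The feedback is smooth off the path and continuous on that interior, and solutions that meet the path are continued along it. For second-order models with Euclidean bounds, we give an explicit controller that also covers the boundary of the kernel. Examples show that, in general, this boundary cannot be included, the rate cannot be assigned freely, the field cannot be $C^1$ on the path, and trajectory tracking is impossible.

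## I. Introduction

A path-following controller steers a robot onto a curve and along it without a timetable. Guiding vector fields (GVFs) do this by assigning a velocity to each state. Yao et al. [2] eliminated the singular points caused by closed and self-intersecting paths by adding the path parameter as a virtual coordinate. Xiao et al. [1] then made the speed along the path a design variable. Their main theorem [1, Thm. 1] gives global exponential convergence of the path and speed errors for an unconstrained single integrator.

Several works treat richer models. Exponentially convergent SF-GVFs are available for formations [3] and, without input limits, for differentially flat systems [4]. For bounded acceleration, [1, Thm. 2] proves convergence provided a sign condition holds along the solution whenever the input saturates. Predictive and barrier-function designs can impose state limits, but rely on terminal conditions [5] or on feasibility along the solution [6].

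However, a basic difficulty remains when the prescribed motion itself reaches the limits, since nothing appears to be left for correcting errors. Classical saturated tracking results assume that the reference leaves an input reserve [7], [8]. With state limits as well, Blanchini and Miani [9] obtain tracking from an entire domain of attraction, for asymptotically constant references. None of these results covers a moving reference that stays on its speed, acceleration, and higher-order limits.

**Contributions:** We show that no reserve is needed for integrator chains with a compact convex limit on each derivative and the origin in the interior of each limit.

1) The exponential convergence of [1, Thm. 1] extends to every order under all these limits at once, after a delay that depends on the initial state. The feasibility condition is necessary and sufficient, and the domain is the largest possible open set (Theorem 1).

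2) The feedback uses only the current derivatives of the prescribed motion. Its rate does not depend on the path, and the physical motion does not depend on the oriented parameterization.

3) For the second-order model of [1], an explicit controller removes the sign condition and bounds the actual speed, even when the PPS attains both limits (Theorem 2).

4) The restrictions on domain, rate, and smoothness in Theorem 1 cannot be removed (Section V).

We borrow three ideas: slowing a trajectory to free actuator authority [10], [11], interpolating convexly between admissible states [9], [12], and passing from a control Lyapunov function to a feedback by a partition of unity [13]. The new ingredient is a convex program that combines the first two into one Lyapunov function.

## II. Preliminaries

Let $f:\mathbb R\to\mathbb R^n$ be a regular path and $v_d(w)\ge0$ a PPS. Put $\phi=x-f(w)$ and $\nu=v_d/\|f'\|$. The field of [1] is
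$$\dot x=\nu f'-K_0\phi,\qquad \dot w=\nu+f'^{\top}K_0\phi/\|f'\|^2,$$
where $K_0$ is a positive diagonal gain. It adds a correction to the nominal velocity, so an arbitrarily small error can violate a limit that the nominal motion attains.

We consider instead the robot
$$x^{(r)}=u,\qquad x^{(j)}\in U_j\quad(j=1,\dots,r). \tag{1}$$
We take $r\ge2$ and treat the elementary case $r=1$ in Remark 3. Write $z_j=x^{(j)}$, $z=(z_0,\dots,z_{r-1})$, and $\eta=(z_1,\dots,z_{r-1})$.

The prescribed motion is $x=f(w)$ with $\dot w=\nu(w)$. Its successive time derivatives are
$$F_0=f,\qquad F_{j+1}=\nu F_j',\qquad F=(F_0,\dots,F_r).$$
Define the error $e=(e_0,\dots,e_{r-1})$ by $e_j=z_j-F_j$, and let $\mathcal P=\{(z,w):e=0\}$ be the higher-dimensional desired path. Since $e_0=\phi$ and $\|F_1\|=v_d$,
$$\|\phi\|\le\|e\|,\qquad \big|\|\dot x\|-v_d(w)\big|\le\|e\|. \tag{2}$$
Thus $e$ bounds both errors of [1, Thm. 1]. A GVF for (1) has the form
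$$\dot z=(z_1,\dots,z_{r-1},u),\qquad \dot w=\sigma\,\nu(w), \tag{3}$$
where $u$ and $\sigma$ are feedbacks. Along (3), $\dot F_j=\sigma F_{j+1}$.

**Question:** If the prescribed motion merely obeys the limits in (1), can a GVF drive $e$ to zero exponentially while obeying them too?

## III. Design of the Guiding Vector Field under Simultaneous Limits

**Definition 1 (Viability kernel).** A motion on $[0,\infty)$ with measurable input is *admissible* if it satisfies (1). The *viability kernel* $\mathcal C$ [14] is the set of initial values $\eta(0)$ of admissible motions. We put
$$\mathcal D=\{(z,w):\eta\in\operatorname{int}\mathcal C\},\qquad \Delta(\eta)=\operatorname{dist}(\eta,\partial\mathcal C).$$

No controller can respect the limits from $\eta\notin\mathcal C$, so $\mathcal D$ is the largest open domain one can ask for. The path $\mathcal P$ may touch $\partial\mathcal D$ or lie entirely in it. In this section, a solution that meets $\mathcal P$ is continued along $\mathcal P$. For our field this is forced at points of $\mathcal D$, and it is a convention at points of $\partial\mathcal D$.

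**Problem 1.** Design $u$ and $\sigma$ on $\mathcal D\cup\mathcal P$ such that:

1) **(Well-definedness)** The field (3) is continuous on $\mathcal D$. Each initial state gives a unique solution in $\mathcal D\cup\mathcal P$ for all $t\ge0$.

2) **(Limits)** Every solution is admissible.

3) **(Path following and PPS regulation)** On $\mathcal P$ one has $(u,\sigma)=(F_r,1)$, and $e(t)\to0$ along every solution.

**Assumption 1.** Each $U_j$ is compact and convex. It contains the ball of radius $\delta>0$ about the origin and lies in the ball of radius $R$.

**Assumption 2.** The functions $\nu,F_0,\dots,F_{r-1}$ are $C^1$, and $\dot w=\nu(w)$ has no finite escape time.

*Remark 1.* For $r=2$, Assumption 2 follows from the hypotheses of [1, Thm. 1]. For larger $r$, it suffices to add $f\in C^r$ and $v_d\in C^{r-1}$. The PPS may vanish.

The set $\mathcal C$ is convex and bounded, and it is closed by weak compactness of the inputs. Its interior contains $0$, because a stabilizing linear feedback keeps small $\eta$ small. Hence $\mathcal D$ contains every state of rest, with any $x$ and $w$. For $r=2$, $\mathcal C=U_1$. ◁

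Let $(A,B)$ be the matrices of the chain, so that $\dot z=Az+Bu$. Choose $K$ and $P\succ0$, acting identically on the $n$ axes, such that $A_K=A+BK$ satisfies $PA_K+A_K^\top P\prec0$. Scale $P$ so that $g^\top Pg<1$ implies $\|g\|\le\delta$ and $\|Kg\|\le\delta$. Two parameters $\omega\in(0,1/r]$ and $M\ge1$ will be fixed in Lemma 2.

For now, regard $z$ and $F$ as independent variables. A *decomposition* of $(z,F)$ is a representation
$$\begin{aligned}z_0&=F_0+y+\beta g_0,\\ z_j&=(1-\alpha-j\beta)F_j+\alpha b_j+\beta g_j\qquad(1\le j<r),\end{aligned} \tag{4}$$
in which
$$\alpha\ge0,\quad \beta>0,\quad \alpha+\beta/\omega\le1,\quad b\in\mathcal C,\quad y\in\mathbb R^n,\quad g^\top Pg<1.$$
The term $-j\beta F_j$ is the first-order effect of slowing the prescribed motion, and it makes room for the correction $\beta g_j$. The term $\alpha b$ mixes in an arbitrary viable state, and $y$ is a position offset still to be removed.

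The cost of a decomposition is
$$\Lambda=\beta(S+\Theta),\qquad S=\frac{M^2\alpha^2+\|y\|^2}{\beta^2},\qquad \Theta=\frac1{1-g^\top Pg}. \tag{5}$$
Let $\mathcal O$ be the set of pairs $(z,F)$ with $e\neq0$ that have a decomposition. On $\mathcal O$, let $L(z,F)$ be the infimum of $\Lambda$. Unnumbered constants $c,C>0$ depend only on $r,\delta,R,\omega,M$.

**Lemma 1.**

1) *The set $\mathcal O$ is open, the infimum is attained, and $L$ is $C^1$. Its derivative is that of $\Lambda$ with the minimizing $\alpha,\beta,b,y$ held fixed.*

2) *If a sequence in $\mathcal O$ with bounded $L$ converges to a pair with $e\ne0$, then the limit lies in $\mathcal O$.*

3) *Let $F_j\in U_j$ for $1\le j\le r$. If $(z,F)\in\mathcal O$, then $z_j\in U_j$ for $1\le j<r$, and $\|e\|\le CL$. If $\eta\in\operatorname{int}\mathcal C$ and $e\ne0$, then $(z,F)\in\mathcal O$ and*
$$L\le C\|e\|(1+\|\phi\|)/\Delta(\eta)^2. \tag{6}$$

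*Proof:* Use the unknown $m=(\alpha,\beta,\alpha b,y)$, so that $\beta g$ is affine in $m$ by (4). Apart from the open condition on $g$, the unknown ranges over a convex set independent of $X=(z,F)$. Freezing $m$ shows that $\mathcal O$ is open and that $L$ is upper semicontinuous.

For bounded $F$, a decomposition of cost at most $\ell$ satisfies
$$\|e\|\le \text{const}\cdot(\alpha+\beta+\|y\|),\qquad \alpha^2+\|y\|^2\le\ell\beta,\qquad g^\top Pg\le1-\beta/\ell. \tag{7}$$
Take such decompositions along a sequence of pairs whose limit has $e\neq0$. By (7), $y$ is bounded, $\beta$ stays away from $0$, and $g^\top Pg$ stays away from $1$. A subsequence therefore converges to a decomposition of the limit, and the costs converge. This proves 2) and the existence of a minimizer.

The function $S+\Theta$ is strictly convex in $(\alpha/\beta,y/\beta,g)$. At the midpoint of two values of $m$, this triple is the $\beta$-weighted mean of the two triples. Hence all minimizers have the same triple, the same $\beta=L/(S+\Theta)$, and, by (4), the same $m=m(X)$. The subsequence argument and upper semicontinuity then make $m(X)$ continuous. For $X'$ near $X$,
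$$\Lambda(m(X'),X')-\Lambda(m(X'),X)\le L(X')-L(X)\le\Lambda(m(X),X')-\Lambda(m(X),X).$$
Both outer terms equal $\partial_X\Lambda(m(X),X)(X'-X)+o(\|X'-X\|)$. This proves 1).

For 3), the three weights in the second line of (4) are nonnegative and sum to at most $1$. Since $F_j,b_j,g_j,0\in U_j$, we get $z_j\in U_j$. Moreover, $L\ge\beta+(\alpha^2+\|y\|^2)/\beta$, so
$$\alpha+\beta+\|y\|\le2L. \tag{8}$$
Together with (7), this gives $\|e\|\le CL$.

To prove (6), put $\epsilon=\|(e_1,\dots,e_{r-1})\|+\min\{\|\phi\|,1\}$. Both $\epsilon$ and $\Delta$ are at most $C$. Choose
$$g=0,\qquad y=\phi,\qquad \alpha=\frac{2\epsilon}{2\epsilon+\Delta},\qquad \beta=c\,\alpha(1-\alpha)\Delta.$$
Then (4) holds with $b_j=z_j+\big((1-\alpha)e_j+j\beta F_j\big)/\alpha$. For small $c$ we have $\alpha+\beta/\omega\le1$ and $\|b-\eta\|\le\Delta$, so $b\in\mathcal C$. Finally,
$$\beta\le2c\epsilon,\qquad \frac{\alpha^2}{\beta}=\frac{2\epsilon}{c\Delta^2},\qquad \frac{\|\phi\|^2}{\beta}\le\frac{C\|\phi\|^2}{\epsilon\Delta^2}\le\frac{C\|\phi\|(1+\|\phi\|)}{\Delta^2}.$$
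Substitution in (5) gives (6). □

We next show that $L$ can always be decreased by an admissible input. Let $\dot L(u,\sigma)$ denote its derivative along $\dot z=Az+Bu$ and $\dot F_j=\sigma F_{j+1}$ for $j<r$. This is well defined because $L$ does not depend on $F_r$. It is affine in $(u,\sigma)$ and continuous in $(z,F)$.

**Lemma 2.** *One can choose $\omega$, $M$, and $\lambda>0$, depending only on $r,\delta,R$, with the following property. At each $(z,F)\in\mathcal O$ with $F_j\in U_j$ for $1\le j\le r$, some $(u,\sigma)\in U_r\times[\frac12,1]$ satisfies*
$$\dot L(u,\sigma)\le-\frac{2\lambda L}{1+\sqrt L},\qquad \|u-F_r\|+1-\sigma\le CL. \tag{9}$$

*Proof:* Take the minimizing decomposition, with $b=0$ if $\alpha=0$, and put $q=\nabla\Theta(g)=2\Theta^2Pg$. The numbered constants below depend only on $r,\delta,R$, and not on $\omega$ or $M$.

*1) Optimality conditions.* Eliminate $g$ by (4). Stationarity in $y$ gives $q_0=2y/\beta$. With $b$ and $y$ fixed,
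$$\partial_\alpha\Lambda=\frac{2M^2\alpha}{\beta}+\rho_1,\qquad \partial_\beta\Lambda=\Theta-S+\rho_2,$$
where
$$\rho_1=\sum_{j=1}^{r-1}q_j^\top(F_j-b_j),\qquad \rho_2=\sum_{j=1}^{r-1}jq_j^\top F_j-q^\top g.$$
Both $|\rho_1|$ and $|\rho_2|$ are at most $C_1\|q\|$.

A positive $\alpha$ may be decreased, so $2M^2\alpha/\beta\le C_1\|q\|$ in all cases. Hence $S\le(C_1^2+1)\|q\|^2/4$. The variable $\beta$ may always be decreased, so $1\le\Theta\le S+C_1\|q\|$. These two bounds give $\|q\|\ge c_1>0$.

Since $q\to0$ as $g\to0$, it follows that $\|g\|\ge c_2>0$. Thus $\|q\|$ is comparable to $\Theta^2$, and
$$\Theta\le C_2\|q\|,\qquad q^\top A_Kg=\Theta^2g^\top(PA_K+A_K^\top P)g\le-c_3\|q\|. \tag{10}$$

If $\alpha+\beta/\omega<1$, then $\partial_\beta\Lambda=0$. If $\alpha>0$, the direction $(-1,\omega)$ is feasible for $(\alpha,\beta)$, so $\omega\,\partial_\beta\Lambda\ge\partial_\alpha\Lambda\ge-C_1\|q\|$. Therefore
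$$S\le C_3\|q\|/\omega\qquad\text{unless }(\alpha,\beta)=(0,\omega). \tag{11}$$

*2) Choice of the input.* Suppose $\alpha>0$. Optimality in $b$ says that $b$ maximizes $\sum_{j\ge1}q_j^\top b_j$ over $\mathcal C$. An admissible motion $b(t)$ starting at $b$ stays in $\mathcal C$. As $t\downarrow0$, the quotient $(b(t)-b)/t$ has a limit point $(b_2,\dots,b_r)$ with $b_r\in U_r$, because $U_r$ is compact and convex. Consequently,
$$\sum_{j=1}^{r-1}q_j^\top b_{j+1}\le0. \tag{12}$$
If $\alpha=0$, take $b_r=0$, so that (12) holds again. Put $g_r=Kg$ and
$$u=(1-\alpha-r\beta)F_r+\alpha b_r+\beta g_r,\qquad \sigma=1-\frac{\beta}{1-\alpha}.$$
As in Lemma 1, $u\in U_r$. Also $0<1-\sigma\le\min\{\omega,\alpha+\beta\}$. With (8), this gives the second inequality in (9).

*3) Decrease of $L$.* Differentiate (4) with $\alpha,\beta,b,y$ fixed. Using $(1-\alpha)\sigma=1-\alpha-\beta$, we obtain
$$\begin{aligned}\beta\dot g_0&=\beta g_1+\alpha(b_1-\sigma F_1),\\ \beta\dot g_j&=\beta g_{j+1}+\alpha b_{j+1}-j\beta(1-\sigma)F_{j+1}\qquad(1\le j<r).\end{aligned}$$
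By Lemma 1, $\dot L=\beta q^\top\dot g$. Hence (10) and (12) yield
$$\dot L\le-(c_3-C_4\omega)\beta\|q\|+2R\alpha\|q_0\|.$$
The last term vanishes if $\alpha=0$. Otherwise, by (11),
$$2R\alpha\|q_0\|=\frac{4R\alpha\|y\|}{\beta}\le\frac{2R\beta S}{M}\le\frac{2RC_3}{\omega M}\,\beta\|q\|.$$
Fix $\omega\le1/r$ with $C_4\omega\le c_3/4$, and then $M\ge1$ with $2RC_3/(\omega M)\le c_3/4$. This gives $\dot L\le-\frac12c_3\beta\|q\|$.

If $(\alpha,\beta)\neq(0,\omega)$, then (10) and (11) give $L\le C\beta\|q\|$. In the remaining case, $\beta=\omega$ and $S=\|q_0\|^2/4$. Since $\|q\|\ge c_1$, we then have $\sqrt L\le C\beta\|q\|$. In both cases $\dot L\le-c\min\{L,\sqrt L\}$, which implies (9). □

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if*
$$F_j(w)\in U_j\qquad\text{for all }w\in\mathbb R\text{ and }j=1,\dots,r. \tag{13}$$
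*There are maps $u(z,F)\in U_r$ and $\sigma(z,F)\in[\frac12,1]$, depending only on $U_1,\dots,U_r$ and $C^\infty$ where $e\neq0$, which solve it for every such path and PPS when evaluated at $F=F(w)$. Every solution starting in $\mathcal D$, continued along $\mathcal P$ if it meets $\mathcal P$, satisfies*
$$\|e(t)\|\le\|e(0)\|\,\mathrm e^{-\lambda(t-T_0)},\qquad T_0=C\,\frac{1+\|\phi(0)\|}{\Delta(\eta(0))}, \tag{14}$$
*for all $t\ge0$. The constants $\lambda,C>0$ depend only on $r,\delta,R$. By (2), the same bound holds for the path error and the physical-speed error.*

*Proof:* Conditions 2) and 3) of Problem 1 make the prescribed motion admissible from every $w$. Thus (13) is necessary.

*1) The feedback.* Consider a point covered by Lemma 2 and the pair $(u,\sigma)$ given there. On an open neighborhood of the point in $\mathcal O$, this constant pair satisfies
$$\dot L(u,\sigma)\le-\frac{\lambda L}{1+\sqrt L},\qquad \|u-F_r\|+1-\sigma\le2CL. \tag{15}$$
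Both conditions are convex in $(u,\sigma)$, and so is the set $U_r\times[\frac12,1]$. A smooth partition of unity subordinate to these neighborhoods therefore gives smooth maps satisfying (15). Where $e=0$, set $(u,\sigma)=(F_r,1)$.

Now fix a path and PPS satisfying (13). By (6) and (15), the field is continuous on $\mathcal D$, and $\|\dot e\|=O(\|e\|)$ near each point of $\mathcal P\cap\mathcal D$. In particular, no solution leaves $\mathcal P$ at such a point.

*2) Solutions.* Let $\mathcal D'=\{(z,w):(z,F(w))\in\mathcal O\}$. By Lemma 1, this set is open and contains $\mathcal D\setminus\mathcal P$.

Solutions in $\mathcal D'$ exist locally and are unique. Indeed, if $\nu(w(0))=0$, then $w$ stays constant. Otherwise $\dot w>0$, and $w$ can serve as the independent variable. In either case the equation for $z$ is continuous and locally Lipschitz in $z$.

Along such a solution, $L$ does not increase and all limits hold, by Lemma 1. Suppose its maximal interval in $\mathcal D'$ is finite. Since $\dot z$ is bounded and $0\le\dot w\le\nu(w)$, the state has a limit. By part 2) of Lemma 1, this limit lies on $\mathcal P$. The solution continues along $\mathcal P$ and remains admissible by (13).

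Every point of $\mathcal D'$ thus starts an admissible motion on $[0,\infty)$, so it has $\eta\in\mathcal C$. Because $\mathcal D'$ is open, $\mathcal D'=\mathcal D\setminus\mathcal P$. This proves conditions 1) and 2) of Problem 1.

*3) Convergence.* While $e\ne0$, (15) gives
$$\frac{d}{dt}\big(L\mathrm e^{2\sqrt L}\big)=(1+\sqrt L)\,\mathrm e^{2\sqrt L}\dot L\le-\lambda L\mathrm e^{2\sqrt L}.$$
Put $N=(1+\|\phi(0)\|)/\Delta(\eta(0))\ge1/R$. By (6) and $\|e\|\le C(1+\|\phi\|)$, we have $L(0)\le C\|e(0)\|N^2$ and $\sqrt{L(0)}\le CN$. Therefore
$$\|e(t)\|\le CL(t)\le CN^2\mathrm e^{CN}\|e(0)\|\,\mathrm e^{-\lambda t}.$$
Enlarging $C$ gives (14). □

By (14), the field has no singular point in $\mathcal D\setminus\mathcal P$. If $v_d>0$, it has none at all, since $\dot w\ge\nu/2$.

**Corollary 1 (Reparameterization invariance).** *In Theorem 1, replace $(f,v_d)$ by $(f\circ h,v_d\circ h)$, where $h$ is an increasing $C^2$ diffeomorphism of $\mathbb R$. If $z(0)$ is unchanged and the new parameter satisfies $h(s(0))=w(0)$, then $x(t)$ is unchanged.*

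*Proof:* The new nominal rate is $(\nu\circ h)/h'$. By induction, each $F_j$ becomes $F_j\circ h$. The feedback depends only on $(z,F)$, so $w=h(s)$ maps one closed loop onto the other. □

*Remark 2.* For a bounded path, the speed limit makes a delay linear in $\|\phi(0)\|$ unavoidable. The feedback of Theorem 1 requires the set $\mathcal C$ and is not in closed form. We do not claim that it is continuous at points of $\mathcal P\cap\partial\mathcal D$. ◁

*Remark 3 (First-order robots).* Let $r=1$, let $F_1$ be $C^1$ with values in $U_1$, and allow $U_1$ to be closed and unbounded. Let $p$ be its gauge. Put $H=p^2/2$ where $p\le1$ and $H=p-\frac12$ elsewhere. For any $\lambda>0$, take
$$u=\frac{F_1-\lambda\phi}{D},\qquad \sigma=\frac1D,\qquad D=1+H(F_1-\lambda\phi)-H(F_1).$$
Then $D\ge\max\{\frac12,p(F_1-\lambda\phi)\}$, so $u\in U_1$. Also $|D-1|\le\lambda\|\phi\|/\delta$ and $\dot\phi=-\lambda\phi/D$. Hence
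$$\|\phi(t)\|\le\|\phi(0)\|\,\mathrm e^{-\lambda(t-\|\phi(0)\|/\delta)},\qquad \|u-F_1\|\le2\lambda(1+v_d/\delta)\|\phi\|.$$
The field is $C^1$ if $\partial U_1$ is. For $U_1=\mathbb R^n$ the delay vanishes, and we recover the conclusion of [1, Thm. 1]. ◁

## IV. Controller for Second-Order Kinematic Models

We now consider the model of [1, Sec. IV], with the speed limit imposed on the actual velocity:
$$\dot x=v,\qquad\dot v=u,\qquad\|v\|\le\bar v,\qquad\|u\|\le\bar a.$$
Measure length in units of $\bar v^2/\bar a$ and time in units of $\bar v/\bar a$, so that $\bar v=\bar a=1$. Condition (13) becomes $\|F_1\|\le1$ and $\|F_2\|\le1$.

Let $k=1/72$, and let $\gamma$ be the projection of $k\phi$ onto the ball of radius $1/5$. Define $\epsilon$ and $\zeta$ by
$$2\epsilon=\|\zeta\|+4\|\gamma\|,\qquad \zeta=v+\gamma-(1-\epsilon)F_1. \tag{16}$$
The function $\epsilon\mapsto2\epsilon-\|\zeta\|-4\|\gamma\|$ has slope at least $1$. It is nonpositive at $0$ and, for $\|v\|\le1$, nonnegative at $1$. So (16) has a unique solution $\epsilon\in[0,1]$, which is a root of a quadratic. It is locally Lipschitz in the state and vanishes exactly on $\mathcal P$.

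With $s_+=\max\{s,0\}$ and $\hat v=v/\|v\|$, the controller is
$$\begin{gathered}\sigma=1-\epsilon,\qquad u=u_0-\mu\,(\hat v^\top u_0)_+\,\hat v,\\ u_0=(1-\epsilon)^2F_2-\tfrac12\zeta,\qquad \mu=\big(1-2(1-\|v\|)/\epsilon\big)_+.\end{gathered} \tag{17}$$
We set $\mu=0$ when $\epsilon=0$, and $u=u_0$ whenever $\mu=0$.

**Theorem 2.** *Let Assumption 2 hold with $r=2$, and let $\|F_1\|\le1$ and $\|F_2\|\le1$. The controller (17) is continuous on the closed set $\{\|v\|\le1\}$ and satisfies $\|u\|\le1$. From every state in this set there is a solution that stays in it for all $t\ge0$. Every such solution satisfies*
$$\|e(t)\|\le C\|e(0)\|\,\mathrm e^{-(t-10\|\phi(0)\|)/144}$$
*with an absolute constant $C$.*

*Proof:* Write $Z=\|\zeta\|$ and $\Gamma=\|\gamma\|$.

*1) Limits and continuity.* Since $0\le\mu\le1$ and $Z\le2\epsilon$, we have $\|u\|\le\|u_0\|\le(1-\epsilon)^2+\epsilon\le1$.

Continuity needs checking only on $\mathcal P$. If $\|F_1\|<1$ there, then $\mu=0$ nearby. If $\|F_1\|=1$, then $\|F_1\|^2$ is at a maximum, so $F_1^\top F_2=0$ and $\hat v^\top u_0\to0$.

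On $\|v\|=1$ we have $v^\top u\le0$. Off $\mathcal P$ this holds because $\mu=1$, and on $\mathcal P$ because $F_1^\top F_2=0$. Nagumo's theorem [14] states that a continuous field on a closed set, with values in its tangent cones, has a local solution in the set from every point. These solutions extend to all $t\ge0$, since $\dot x$ and $\dot v$ are bounded and $0\le\dot w\le\nu(w)$.

*2) Convergence.* Almost everywhere,
$$\dot\phi=\zeta-\gamma,\qquad \dot\zeta=-\tfrac12\zeta+(u-u_0)+\dot\gamma+\dot\epsilon F_1.$$
If $\mu>0$, then $\|v\|>1-\epsilon/2\ge\|(1-\epsilon)F_1-\gamma\|$, because $\Gamma\le\epsilon/2$. In that case $\hat v^\top\zeta\ge0$. Hence $\zeta^\top(u-u_0)\le0$ always.

Moreover, $\dot\epsilon=\dot Z/2+2\dot\Gamma$ and $|\dot\Gamma|\le\|\dot\gamma\|\le k(Z+\Gamma)$. Where $Z>0$, put $\theta=\zeta^\top F_1/Z\in[-1,1]$. Then $(1-\theta/2)\dot Z\le-Z/2+3k(Z+\Gamma)$, and so
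$$\dot Z\le-Z/3+6k(Z+\Gamma).$$
This also holds almost everywhere on $\{Z=0\}$. Since $\frac d{dt}\|\phi\|\le Z-\Gamma$, the function $W=\|\phi\|+6Z$ satisfies
$$\dot W\le-\tfrac12(Z+\Gamma)\le-\tfrac12\min\{kW,\tfrac15\}\le-\frac{kW}{2(1+5kW)}.$$
Thus $W\mathrm e^{5kW}$ decays at rate $k/2=1/144$.

Finally, (16) gives $\big|Z-\|v-F_1\|\big|\le\Gamma+\epsilon=Z/2+3\Gamma$, so $W$ and $\|e\|$ agree up to absolute factors. The bound $W(0)\le\|\phi(0)\|+12$ completes the proof. □

*Remark 4.* The controller cannot be made Lipschitz in general. Take $n=1$, $f(w)=w$, and $v_d=1-\frac14\sin^2w$. For small $w<0$, path invariance forces $u\sim|w|/2$ at $(x,v)=(w,v_d)$. The speed limit forces a continuous controller to have $u\le0$ at $(w,1)$. These two states are at most $w^2/4$ apart. ◁

## V. Comparison and Examples

### A. Comparison

| Result | Order | Limits enforced | Condition related to the limits |
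|---|---|---|---|
| [1, Thm. 1] | 1 | none | none |
| [4] | any | none | none |
| [1, Thm. 2] | 2 | acceleration, reference speed | sign condition along the solution |
| [7] | any | input | input reserve |
| Theorem 1 | any $r\ge2$ | all $r$ derivatives | (13) and $\eta(0)\in\operatorname{int}\mathcal C$ |
| Theorem 2 | 2 | Euclidean speed and acceleration | (13) and $\eta(0)\in\mathcal C$ |

Theorem 1 has no trajectory-tracking counterpart. Take $n=1$, $f(w)=w$, $v_d\equiv1$, and $U_1=[-1,1]$. If $\sigma\equiv1$, then $\dot\phi=\dot x-1\le0$, so a robot that starts behind never catches up. Feedback in the virtual coordinate is therefore essential.

### B. Example 1: A Circle That Cannot Be Left

Let $r=4$, identify $\mathbb R^2$ with $\mathbb C$, and let every $U_j$ be the unit disk. Take $f(w)=-i\mathrm e^{iw}$ and $v_d\equiv1$. Then $F_j=i^{j-1}\mathrm e^{iw}$, so (13) holds.

**Proposition 1.** *In this example:*

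1) *Every admissible motion with $\eta(0)=(1,i,-1)$ has $\dot x=\mathrm e^{it}$ for all $t\ge0$.*

2) *No admissible motion starting at rest has $\|e(t)\|=O(\mathrm e^{-\lambda t})$ with $\lambda>\sqrt3$, whatever $w(t)$ is.*

*Proof:* Write $\dot x=\mathrm e^{it}(1+h)$ and $\mathcal L=(1-i\,d/dt)^3$. Then $x^{(4)}=i^3\mathrm e^{it}(1+\mathcal Lh)$. The limits keep $h,\dot h,\ddot h$ bounded and give
$$\operatorname{Re}h\le-\tfrac12|h|^2,\qquad \operatorname{Re}\mathcal Lh\le0.$$
For $s=\pm\sqrt3$ we have $(1+is)^3=-8$. Whenever the boundary terms vanish, integration by parts therefore yields
$$0\ge\int \mathrm e^{st}\operatorname{Re}\mathcal Lh\,dt=-8\int \mathrm e^{st}\operatorname{Re}h\,dt\ge4\int \mathrm e^{st}|h|^2dt. \tag{18}$$

In case 1), $h,\dot h,\ddot h$ vanish at $t=0$. Applying (18) on $[0,\infty)$ with $s=-\sqrt3$ gives $h\equiv0$.

For 2), suppose such a motion exists. We have $\dot h=\mathrm e^{-it}(e_2-ie_1)$ and $\ddot h=\mathrm e^{-it}(e_3-2ie_2-e_1)$. So $1+h$ converges at rate $\lambda$, and its limit has modulus $1$. After rotating the motion, we may assume $h,\dot h,\ddot h=O(\mathrm e^{-\lambda t})$. Extend the motion by rest for $t<0$, where $h=-1$. Applying (18) on $\mathbb R$ with $s=\sqrt3$ gives $h\equiv0$, a contradiction. □

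By 1), a robot with this $\eta(0)$ and $x(0)\ne f(0)$ stays on a translated circle forever. Hence $\operatorname{int}\mathcal C$ cannot be replaced by $\mathcal C$ in Theorem 1.

Nor can $T_0$ be independent of $\Delta$. Otherwise, take the motions from this $x(0)$ and the interior states $(1-1/l)(1,i,-1)$. By the Arzelà–Ascoli theorem, a subsequence would converge as $l\to\infty$ to an admissible motion that approaches the desired circle, contradicting 1).

By 2), the rate $\lambda$ cannot be assigned freely.

### C. Example 2: An Input Set with an Edge

Let $r=2$, $n=3$, $f(w)=(\cos w,\sin w,0)$, and $v_d\equiv1$. Let $U_1$ be the ball of radius $2$, so that $\mathcal P\subset\mathcal D$, and let
$$U_2=\Big\{u:\sqrt{u_1^2+u_2^2}+|u_3|\le1\Big\}.$$

**Proposition 2.** *In this example, no solution of Problem 1 that is $C^1$ near $\mathcal P$ satisfies (14).*

*Proof:* Both functions $\sqrt{u_1^2+u_2^2}\pm u_3$ would be $C^1$ near $\mathcal P$ and attain their maximum on it. So the differential of $u_3$ vanishes on $\mathcal P$, and the vertical acceleration in the variational equation is zero. A vertical initial offset $\epsilon$ then gives $x_3(t)=\epsilon+o(\epsilon)$ for each fixed $t$. Since $\|e\|\ge|x_3|$, this contradicts (14) for large $t$. □

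## VI. Conclusion

For integrator chains satisfying Assumptions 1 and 2, every prescribed motion that obeys the limits can be approached exponentially within those same limits, from the whole interior of the viability kernel. One virtual coordinate suffices, and neither a reserve nor a preview of the path is needed. For Euclidean speed and acceleration bounds, the controller is explicit and covers the entire kernel. Our constants are conservative, and the controllers have not been tested experimentally. Efficient evaluation of the feedback for $r\ge3$ remains open.

## References

[1] Z. Xiao, S. Luo, Y. Lu, M. Xiao, W. Yao, B. Lin, X. Cheng, and Y. Wang, "Decoupling physical speed from path parameterization in singularity-free guiding vector fields," arXiv:2609.19726.

[2] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robot.*, vol. 37, no. 4, 2021.

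[3] N. Ryzhov Rando, J. Hinojosa Hidalgo, J. Bautista Villar, and H. García de Marina, "Path following for formations: Guiding vector fields in relative coordinates," arXiv:2612.40231.

[4] J. P. van Gool, H. G. de Marina, B. Jayawardhana, and S. Ahmed, "Flatness-based geometric path following via guiding vector fields," arXiv:2610.08486.

[5] T. Faulwasser and R. Findeisen, "Nonlinear model predictive control for constrained output path following," *IEEE Trans. Autom. Control*, vol. 61, no. 4, 2016.

[6] H. Tariq and A. Akhtar, "Dual path following for an aerial manipulator under state and input constraints via transverse feedback linearization," arXiv:2611.01442.

[7] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, no. 3, 1992.

[8] Z. Lin, A. A. Stoorvogel, and A. Saberi, "Output regulation for linear systems subject to input saturation," *Automatica*, vol. 32, no. 1, 1996.

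[9] F. Blanchini and S. Miani, "Any domain of attraction for a linear constrained system is a tracking domain of attraction," *SIAM J. Control Optim.*, vol. 38, no. 3, 2000.

[10] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, vol. 106, no. 1, 1984.

[11] O. Dahl and L. Nielsen, "Torque-limited path following by online trajectory time scaling," *IEEE Trans. Robot. Autom.*, vol. 6, no. 5, 1990.

[12] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, no. 4, 1986.

[13] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, no. 11, 1983.

[14] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.
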